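# A Conservation Law for Overestimation in Twin and Ensemble Back-Propagation under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The double estimator does not overestimate when its two inputs are unbiased and independent. This one-step fact is the usual justification for double Q-learning and for twin back-propagation in episodic memory. We determine what remains of it when the backup is iterated. We study $m$ critics in deterministic layered MDPs with horizon $H$ and at most $K\ge2$ actions per state. Each critic makes an independent $\mathcal N(0,\sigma^2)$ error at every state-action pair.

As $H\to\infty$, the worst-case expected overestimation of the double estimator is $(1-o(1))H\sigma\sqrt{\log K}$. This equals that of ordinary Q-learning on the pooled data, including the constant. The cause is a conservation law. Consider all rules in which each critic backs up its own value of some action, and an action preferred by all critics is always chosen. Some such rule limits the critics' overestimation per step to $v_1,\dots,v_m\ge0$, asymptotically and with high probability, if and only if $\sum_i v_i^2\ge2\sigma^2\log K$. Clipped double, Maxmin and REDQ targets also have at least the pooled worst-case rate, measured from their bias in an MDP without choices.

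## 1. Introduction

Value-based reinforcement learning builds each estimate from the maximum of other estimates. A maximum of noisy values is biased upward, and bootstrapping accumulates this bias over the horizon (Thrun & Schwartz, 1993). The problem is acute for Generalizable Episodic Memory (GEM; Hu et al., 2021), which implicitly maximizes over combinations of stored trajectories.

The standard remedy is the double estimator (van Hasselt, 2010), in which one critic selects a candidate and another evaluates it. GEM applies it to rollout lengths, under the name twin back-propagation. Theorem 1 of Hu et al. shows that one such backup does not overestimate, provided that the critics are unbiased and independent.

However, the outputs of one backup are the inputs of the next. Dependence between critics is commonly attributed to a shared replay buffer, or to each critic's value appearing in the other's target (Fujimoto et al., 2018). This suggests that well-separated critics would be safe. We remove both causes. Our critics have independent errors, and each adds up only its own errors. They exchange nothing but the names of their preferred actions. In the worst case, this alone restores the entire overestimation.

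The basic idea is visible in two steps. Suppose that a state has an unusually high value under critic 2. That value belongs to the action that critic 1 selected. Since it is unusually high, critic 2 probably prefers the same action. Critic 1 is then evaluated at its own maximizer. When critic 2 selects this state one step earlier, it therefore hands critic 1 its own luck.

Over a long horizon, the effect becomes a counting argument. Among $K^H$ paths, some look good to every critic. If all other estimates stayed low, too many of these paths would win every comparison. Hence the other estimates cannot stay low.

Our contribution, in the model of Section 3, is threefold:

1. We characterize the overestimation rates that an ensemble can achieve by choosing actions, if it respects unanimous preferences. It can move the bias between critics, but it cannot reduce the sum of squares (Theorem 2). A related lower bound covers rules that average or take minima across critics (Theorem 3).
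2. We find the exact worst-case rate of the iterated double estimator, which equals that of pooled Q-learning (Theorem 4). With many actions, two steps already suffice for the biases to match (Theorem 1).
3. For ensembles in which each critic takes its actions from one fixed critic, we identify exactly which critics never overestimate in expectation (Corollary 1).

## 2. Preliminaries

We consider finite, undiscounted, deterministic MDPs with layers $H,H-1,\dots,0$. Layer $H$ contains only the root, and layer $0$ is terminal. A state $s$ in layer $j\ge1$ has between $1$ and $K$ actions, where $K\ge2$. Action $a$ gives reward $r(s,a)$ and leads to a state $s'$ in layer $j-1$. We write $\mathcal M(H,K)$ for this class, and $V^*$ for the optimal value of the root. Our lower bounds also apply to any larger class of MDPs.

Two MDPs with zero rewards recur. The *corridor* has one action per state. The *full tree* has $K$ actions per state, and all paths lead to distinct states.

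Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm.

### 2.1 Double Q-Learning

Given two tables $q_1,q_2$ of action values at a state, double Q-learning forms the targets
$$
q_2\big(\arg\max_a q_1(a)\big)\quad\text{and}\quad q_1\big(\arg\max_a q_2(a)\big) \tag{1}
$$
for critics 1 and 2, respectively. If the tables are independent and unbiased, neither target exceeds the true maximum in expectation.

### 2.2 Twin Back-Propagation

GEM has one candidate for each rollout length $h$ along a stored trajectory. The candidate is the sum of the first $h$ rewards and the critic's value of the actor's action at the state reached. Twin back-propagation applies (1) to these candidates.

## 3. Ensemble Back-Propagation

### 3.1 Overview

An ensemble of $m$ critics stores vectors $Q(s,a),V(s)\in\mathbb R^m$. Starting from $V=0$ in layer $0$, it computes
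$$
Q(s,a)=r(s,a)\mathbf 1+V(s')+\xi(s,a),\qquad V(s)=\Phi\big(Q(s,\cdot)\big). \tag{2}
$$
Unless stated otherwise, the errors $\xi(s,a)\sim\mathcal N(0,\sigma^2I_m)$ are independent. The *rule* $\Phi$ is a measurable map from tables $q=(q_i(a))$ to $\mathbb R^m$. It may use an independent random seed at each state. The estimation error on an MDP $M$ is
$$
e(M)=V(\text{root})-V^*\mathbf 1 .
$$

Equation (2) has two readings. It is the additive model of approximation error of Thrun & Schwartz (1993), with Gaussian noise. It is also exactly tabular learning from $m$ disjoint data sets. In that reading, each critic sees $n$ Gaussian rewards of variance $n\sigma^2$ per pair, the layers are processed from last to first, and the $t$-th update of a pair has step size $1/t$.

Our baseline is the *pooled rule*
$$
\Phi_i(q)=\max_a\frac1m\sum_j q_j(a),
$$
which is ordinary Q-learning on the union of the data sets. Its worst-case overestimation per step will be seen to equal
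$$
v_\star=\sigma\sqrt{2\log K/m}.
$$

### 3.2 Selection Rules

**Definition 3.1.** A *selection rule* has the form $\Phi_i(q)=q_i(a_i)$. The actions $a_1,\dots,a_m$ may depend on the whole table in any way, subject to one condition: if every critic strictly prefers $a$ to all other actions, then $a_i=a$ for all $i$.

A *wiring* is a map $\kappa$ from critics to critics. It defines the selection rule
$$
\Phi_i(q)=q_i\big(\arg\max_a q_{\kappa(i)}(a)\big). \tag{3}
$$
Ties have probability zero. The *ring* is the wiring $\kappa(i)=i-1 \pmod m$, and the *twin rule* is the ring with $m=2$.

Equation (1) is the twin rule with its outputs swapped. Exchanging the names of the critics in every other layer turns one recursion into the other. Our results for the twin rule therefore hold for (1).

Twin back-propagation contains the same recursion. Replace each state $s$ by a row of waypoints, one for each action $a$. At that waypoint a fixed actor plays $a$, while the stored trajectory moves along the row with zero reward. The row ends with a penalty. For a stored trajectory that starts with $(s,a)$, the rollout candidates are then $r(s,a)+Q_i(s',a')$, one for each $a'$, together with the penalized full return. As the penalty tends to infinity, the last candidate is almost surely discarded, and (1) remains.

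### 3.3 Conservative and Averaging Rules

Many methods also combine values across critics. Let $g:\mathbb R^m\to\mathbb R^m$ denote the rule $\Phi$ at a state with one action.

**Definition 3.2.** A rule is *unanimous with drift $c$* if the following hold.

1. **Shift.** Adding $t$ to all entries of $q$ adds $t\mathbf 1$ to $\Phi(q)$.
2. **Range.** Each $\Phi_i(q)$ lies between the smallest and largest entries of $q$.
3. **Unanimity.** If $\min_i q_i(a)>\max_i q_i(b)$ for all $b\ne a$, then $\Phi(q)=g(q(a))$, with the same seed.
4. **Drift.** In the corridor, the value in layer $n$, divided by $n$, tends to $c\mathbf 1$ almost surely.

Such a rule has a *shared target* if $\Phi(q)$ is always a multiple of $\mathbf 1$.

For a shared target, condition 4 follows from conditions 1 and 2 and the law of large numbers, with $c=\mathbb E\,g_1(\xi)$. If $g$ is a stochastic matrix, corridor values are centered Gaussians of variance at most $n\sigma^2$, so $c=0$. This gives the following examples, with greedy actions in place of an actor.

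| Rule | $\Phi_i(q)$ | Drift | Shared target |
|---|---|---|---|
| Pooled | $\max_a\operatorname{mean}_jq_j(a)$ | $0$ | yes |
| Ring | $q_i(\arg\max q_{i-1})$ | $0$ | no |
| Ensemble bootstrapping (Peer et al., 2021) | $\operatorname{mean}_{j\ne i}q_j(\arg\max q_i)$ | $0$ | no |
| Clipped double (Fujimoto et al., 2018) | $\min_{j\le2}q_j(\arg\max q_1)$ | $-\sigma/\sqrt\pi$ | yes |
| Maxmin (Lan et al., 2020) | $\max_a\min_jq_j(a)$ | $\mathbb E\min_j\xi_j$ | yes |
| REDQ (Chen et al., 2021), random subset $J$ | $\min_{j\in J}q_j(\arg\max\operatorname{mean}_lq_l)$ | $\mathbb E\min_{j\in J}\xi_j$ | yes |

A bias of $cH$ common to all actions does not affect decisions. We therefore measure overestimation from this level.

## 4. Theoretical Analysis

We first show that one backup destroys the independence on which the double estimator relies. We then establish the conservation law and the worst-case rates. Finally, we identify the wirings that remain safe. Complete proofs are deferred to Appendix A.

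### 4.1 Overestimation after Two Backups

**Theorem 1.** *Let the root have $k$ error-free actions leading to distinct states, each with $\ell\ge2$ terminal actions. Let all rewards be zero. Suppose that the errors on the terminal actions are i.i.d. across actions and critics, with any continuous distribution of mean zero. Let $\mu_\ell$ be the expected maximum of $\ell$ such errors. Then the twin rule satisfies*
$$
\mathbb E\,e_i=\frac{k-1}{k+\ell-1}\,\mu_\ell,\qquad i=1,2 .
$$

For Gaussian errors, take $k=\ell\lceil\log\ell\rceil$ and let $\ell\to\infty$. The twin bias is asymptotic to $\sigma\sqrt{2\log\ell}$. The pooled bias is asymptotic to $\sigma\sqrt{\log(k\ell)}$, so their ratio tends to one.

This does not contradict the one-step guarantees. Both inputs of the second backup are exactly unbiased, but they are no longer independent.

### 4.2 Conservation Property

**Definition 4.1.** A vector $v\in[0,\infty)^m$ is a *ceiling* of a rule if, for every $\varepsilon>0$,
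$$
\lim_{H\to\infty}\ \inf_{M\in\mathcal M(H,K)}\ \mathbb P\big(e(M)\le H(v+\varepsilon\mathbf 1)\big)=1 .
$$

**Theorem 2.** *In model (2), a vector $v\in[0,\infty)^m$ is a ceiling of some selection rule if and only if*
$$
\sum_{i=1}^m v_i^2\ \ge\ 2\sigma^2\log K .
$$

Thus the root mean square of any ceiling is at least the pooled rate $v_\star$. One critic can be protected only at the expense of others. The next theorem shows that averaging and taking minima do not remove the obstruction.

**Theorem 3.** *Let $\Phi$ be unanimous with drift $c$, and let $0\le u<1$. In model (2), on the full tree of depth $H$,*
$$
\limsup_{H\to\infty}\ \mathbb P\Big(\max_i e_i>(c+uv_\star)H\Big)\ \ge\ 1-K^{-(1-u^2)/(K-1)} .
$$

For $K=2$ and $u=1/2$, the right side exceeds $0.4$, whatever the number of critics.

### 4.3 Worst-Case Rate

Theorems 2 and 3 exhibit overestimation with positive probability. In expectation, it could be cancelled by underestimation when the critics disagree. For rings and shared targets, we show that there are MDPs in which no such cancellation occurs.

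**Theorem 4.** *Consider model (2) with fixed $K\ge2$ and $m$.*

*(a) Let $\Phi$ be the ring, for which $c=0$, or a unanimous rule with a shared target and drift $c$. For every $\varepsilon>0$, there are $\rho\ge c+v_\star-\varepsilon$ and MDPs $M_H\in\mathcal M(H,K)$, with $O(H)$ states and $V^*=0$, such that*
$$
e(M_H)/H\to\rho\mathbf 1\quad\text{in }L^2 .
$$

*(b) The pooled rule and the twin rule satisfy $\mathbb E\,e_i(M)\le v_\star H$ for every $M\in\mathcal M(H,K)$.*

*In particular, for $m=2$, both rules satisfy*
$$
\lim_{H\to\infty}\ \frac1H\sup_{M\in\mathcal M(H,K)}\mathbb E\,e_i(M)=\sigma\sqrt{\log K}.
$$

*Proof Sketch.* Suppose that the largest expected error per step is less than $c+v_\star$. Chaining copies of a nearly extremal MDP gives an action whose estimate concentrates near that rate. We offer this action as an exit throughout a large tree, which puts a floor under every critic. The counting argument behind Theorem 3 still produces errors well above the floor with a fixed probability. The new MDP then exceeds the supposed largest rate. ∎

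For clipped double Q-learning with two actions, $c+v_\star=\sigma(\sqrt{\log2}-1/\sqrt\pi)>0.26\,\sigma$. It can therefore overestimate linearly in $H$ despite taking a minimum at every step.

The equality between the twin and pooled rates is not special to Gaussian errors.

**Proposition 1.** *Suppose instead that all error coordinates are i.i.d. with mean zero, a density, support unbounded above, and an everywhere finite log-moment generating function $\Lambda$. Let $I(v)=\sup_\theta(\theta v-\Lambda(\theta))$. For $m=2$, Theorem 4 holds for the twin and pooled rules, with common rate $v_\star>0$ given by $2I(v_\star)=\log K$.*

### 4.4 Non-Overestimation Property

**Corollary 1.** *Consider a wiring $\kappa$ in model (2).*

*(a) If critic $i$ is not on a cycle of $\kappa$, its root value is the true return of the path it evaluates plus a $\mathcal N(0,H\sigma^2)$ variable. Hence $\mathbb E\,e_i(M)\le0$ for every $M\in\mathcal M(H,K)$.*

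*(b) If critic $i$ is on a cycle of length $d$, its worst-case expected error is at least $(1-o(1))H\sigma\sqrt{2\log K/d}$.*

Every wiring has a cycle, so some critic always overestimates in the worst case. The simplest safe design is $\kappa(1)=\kappa(2)=1$, in which critic 2 evaluates but never selects. It estimates the return of the plan actually found, which may be less than $V^*$. The distinction affects decisions.

**Corollary 2.** *For each rule in Theorem 4(a) and each $0<\varepsilon<v_\star/2$, there are MDPs in $\mathcal M(H,K)$ whose two root actions differ in optimal value by $(v_\star-2\varepsilon)H$, such that every critic prefers the worse action with probability tending to one. On the same MDPs, an off-cycle critic of any wiring prefers the better action with probability tending to one.*

## 5. Related Work

**Maximization Bias in Q-Learning.** Thrun & Schwartz (1993) identified the bias. Van Hasselt (2010; 2013) analyzed the double estimator and its cross-validation variants for a single maximum. Fujimoto et al. (2018) noted that the two critics are dependent in practice, and Waltz & Okhrin (2022) studied the effect of imposed dependence by simulation. Ren et al. (2021) showed that approximation error can give double Q-learning suboptimal fixed points through underestimation. We derive the dependence from selection alone and compute its worst-case effect.

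The closest comparison with Q-learning is due to Weng et al. (2020). Assuming a unique optimal policy, they show that averaged double Q-learning with a doubled step size has the same asymptotic mean-squared error as Q-learning. In their limit, the errors are small relative to the action gaps. Our results concern errors that influence which action is selected.

**Ensembles of Critics.** Section 3.3 lists several methods that control bias with ensembles. Chen et al. (2026) use targets of the form (3), motivated by weak correlation between selection and evaluation errors. Validating a learned policy on separate data is classical (Mannor et al., 2007), and Corollary 1(a) is an instance of that idea. The new part of the corollary is its converse.

**Branching Random Walks.** On the full tree, the pooled rule computes the maximum of a branching random walk, whose speed $v_\star$ is classical (Biggins, 1976). Changing the measure along one path is a standard tool (Lyons, 1997). The same constant is the threshold for detecting a planted path in a tree (Arias-Castro et al., 2008). Ensemble rules differ because they need not be monotone: raising one critic's estimate can lower another's target.

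## 6. Conclusion

Under independent Gaussian errors, selection rules can redistribute worst-case overestimation among critics, but cannot bring its root mean square below the rate of pooled Q-learning. The iterated double estimator has exactly that rate. Among fixed wirings, a critic is safe precisely when its preferences never feed back into the actions it evaluates.

These are worst-case results for recursion (2). They do not cover arbitrary incremental update schedules, errors correlated across states, or soft backups that violate unanimity. The constant in the $O(H)$ state bound is not explicit. We leave open whether the twin rule attains its worst-case expected rate on the full tree itself.

## Appendix A. Proofs of Theorems

For a path $\pi$ from the root to layer $0$, let $R(\pi)$ be its total reward and $S(\pi)\in\mathbb R^m$ its total error. There are at most $K^H$ paths.

### A.1 Proof of Theorem 1

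Condition on the errors of critic 1, and let $a_s$ be its preferred action at the intermediate state $s$. The $k$ values $V_2(s)=\xi_2(s,a_s)$ are i.i.d., so their maximizer $s^*$ is uniform. The root value of critic 1 is $\xi_1(s^*,b)$, where $b$ is the preferred action of critic 2 at $s^*$.

The other $\ell-1$ errors of critic 2 at $s^*$ are independent of these $k$ values. We have $b=a_{s^*}$ exactly when the largest of all $k+\ell-1$ variables is among the first $k$. By symmetry, given $s^*$, this has probability $k/(k+\ell-1)$. Each other action has probability $1/(k+\ell-1)$. The conditional mean of the root value is therefore
$$
\frac1k\sum_s\frac{(k-1)\max_a\xi_1(s,a)+\sum_a\xi_1(s,a)}{k+\ell-1}.
$$
Taking expectations gives the formula. Critic 2 is symmetric. ∎

### A.2 Two Lemmas

Both lemmas apply in either of two settings:

- **(S)** $\Phi$ is a selection rule, $c=0$, and $v\in[0,\infty)^m$. Here $g$ is the identity.
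- **(U)** $\Phi$ is unanimous with drift $c$, and $v$ is a nonnegative multiple of $\mathbf 1$.

Given errors $\xi_1,\xi_2,\dots$ and seeds, define the corridor recursion
$$
C_0=0,\qquad U_j=C_{j-1}+\xi_j,\qquad C_j=g(U_j).
$$
For a constant $B$, define thresholds $t_j=j(c\mathbf 1+v)+B\mathbf 1$.

**Lemma 1.** *For every fixed $B$,*
$$
\mathbb P\big(U_j>t_j\text{ for all }j\le n\big)\ \ge\ \exp\Big(-\frac{n|v|^2}{2\sigma^2}-o(n)\Big).
$$

*Proof.* Fix $\eta>0$ and put $w=v+\eta\mathbf 1$. Let $\mathbb P'$ be the law obtained by adding $w$ to every $\xi_j$, and a further $B'\mathbf 1$ to $\xi_1$. This replaces $U_j$ by $U_j+jw+B'\mathbf 1$. In (S) the reason is that $g$ is the identity, and in (U) it is the shift condition.

Under $\mathbb P$, we have $U_j/j\to c\mathbf 1$ almost surely. Hence $\inf_{j,i}(U_{j,i}-cj+\eta j)$ is almost surely finite. For a large constant $B'$, the event in the lemma thus has $\mathbb P'$-probability at least $3/4$ for every $n$.

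Under $\mathbb P'$, the log-likelihood ratio $\log(d\mathbb P'/d\mathbb P)$ of the first $n$ errors has mean $n|w|^2/(2\sigma^2)+O(1)$ and variance $O(n)$. By Chebyshev's inequality, it is at most $n|w|^2/(2\sigma^2)+O(\sqrt n)$ with probability at least $3/4$. Intersecting the two events bounds the required probability below by
$$
\tfrac12\exp\big(-n|w|^2/(2\sigma^2)-O(\sqrt n)\big).
$$
Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 2.** *Let $X_n$ be the root value of the full tree of depth $n$, and let $p=\liminf_n\mathbb P\big(X_n\le n(c\mathbf 1+v)\big)$. Then*
$$
Kp^{K-1}\le\exp\big(|v|^2/(2\sigma^2)\big).
$$

*Proof.* Assume $p>0$ and fix $0<p'<p$. An action in layer $j$ has value distributed as $X_{j-1}+\xi$, with independent summands. Choose $B$ so large that
$$
\mathbb P(X_{j-1}+\xi<t_j)\ge p'\quad\text{for all }j\ge1 .
$$
The definition of $p$ makes this possible for all large $j$. Increasing $B$ handles the finitely many others.

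Call a path in the tree of depth $n$ *clear* if both of the following hold:

1. The corridor recursion driven by the path's own errors and seeds satisfies $U_j>t_j$ for all $j\le n$.
2. In each layer $j$, every other action at the path's state has $Q<t_j$.

On a clear path, the action taken in layer $j$ has value exactly $U_j$. This holds for $j=1$. If it holds for $j$, the threshold $t_j$ separates this action from all the others. The state value is then $g(U_j)=C_j$, which gives the claim for $j+1$. In (U), this step uses that $t_j$ is a multiple of $\mathbf 1$.

Two distinct paths cannot both be clear. At the state where they separate, the action of the first would have both $Q>t_j$ and $Q<t_j$.

The $(K-1)n$ actions leaving a fixed path depend on disjoint sets of errors and seeds, none of which lies on the path. Summing over paths and using Lemma 1, we obtain
$$
1\ \ge\ K^n\,(p')^{(K-1)n}\exp\Big(-\frac{n|v|^2}{2\sigma^2}-o(n)\Big).
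$$
Take $n$-th roots, let $n\to\infty$, and then let $p'\uparrow p$. ∎

### A.3 Proofs of Theorems 2 and 3

*Theorem 2, necessity.* Let $v$ be a ceiling. Apply Lemma 2 in setting (S) to $v+\varepsilon\mathbf 1$. Then $p=1$, so $|v+\varepsilon\mathbf 1|^2\ge2\sigma^2\log K$. Let $\varepsilon\downarrow0$.

*Theorem 2, sufficiency.* Let $|v|\ge\sigma\sqrt{2\log K}$ and put $w=v/|v|$. Let every critic use the action maximizing $\langle w,q(a)\rangle$. This is a selection rule, since $w$ is nonnegative and nonzero.

All critics evaluate the same path $\hat\pi$, so
$$
e\ \le\ S(\hat\pi)=\langle w,S(\hat\pi)\rangle w+S^\perp(\hat\pi),
$$
where $S^\perp$ is the component orthogonal to $w$. The path depends on the errors only through their components along $w$. These are independent of the orthogonal components. Thus $S^\perp(\hat\pi)$ is a centered Gaussian vector with coordinate variances at most $H\sigma^2$.

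A union bound over paths gives
$$
\max_\pi\langle w,S(\pi)\rangle\le H\big(\sigma\sqrt{2\log K}+\varepsilon/2\big)
$$
with probability tending to one, uniformly over $\mathcal M(H,K)$. Since $\sigma\sqrt{2\log K}\,w\le v$ and $0\le w\le\mathbf 1$, the vector $v$ is a ceiling. ∎

*Theorem 3.* Apply Lemma 2 in setting (U) with $v=uv_\star\mathbf 1$. Then $|v|^2/(2\sigma^2)=u^2\log K$, so $p\le K^{-(1-u^2)/(K-1)}$. Take complements. ∎

### A.4 Proof of Theorem 4

**Part (b).** Let $\bar S(\pi)$ be the mean of the coordinates of $S(\pi)$. The pooled root value is $\max_\pi(R(\pi)+\bar S(\pi))$. Each $\bar S(\pi)$ is $\mathcal N(0,H\sigma^2/m)$, so
$$
\mathbb E\,e_i\le\mathbb E\max_\pi\bar S(\pi)\le\sqrt{H\sigma^2/m}\,\sqrt{2H\log K}=v_\star H .
$$

For the twin rule, let $a$ and $b$ be the preferred actions of critics 1 and 2. Then
$$
\Phi_1(q)+\Phi_2(q)=q_1(b)+q_2(a)\le q_1(a)+q_2(a).
$$
By induction over layers, the mean of the twin values is at most the pooled value computed from the same errors. The twins have equal expectations by symmetry, which proves (b).

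**Part (a).** Call an MDP *null* if all its rewards are nonpositive and $V^*=0$. For the rules considered, $\mathbb E\,e_i(M)$ does not depend on $i$; for the ring this follows from cyclic symmetry. Define the *rate* of $M$ as this expectation divided by the depth of $M$. Let $\beta$ be the supremum of the rates of null MDPs with at most $K$ actions per state. The corridor shows that $\beta\ge c$.

*Step 1: errors add in series.* Identify all terminal states of $M$ with the root of $M'$. The error of the resulting MDP is the sum of independent copies of $e(M)$ and $e(M')$. Indeed, for the ring, adding any vector to every $q(a)$ adds that vector to $\Phi(q)$. For a shared target, the value passed from $M'$ is a multiple of $\mathbf 1$, and the shift condition applies.

Let $G$ be null, with depth $d$ and rate $\rho$. Let $G[n]$ consist of $\lfloor n/d\rfloor$ copies in series, padded to depth $n$ by a corridor. It is null and has $O(n)$ states. By the range condition, $e(G)$ has finite variance. Hence
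$$
\mathbb E\,\big|e(G[n])-\rho n\mathbf 1\big|^2=O(n). \tag{4}
$$
It therefore suffices to prove $\beta\ge c+v_\star$.

*Step 2: construction.* Suppose that $\beta<c+v_\star$. Fix a scalar $v$ with $\beta-c<v<v_\star$. Since $mv^2/(2\sigma^2)<\log K$, there is an integer $L$ with
$$
L\log K-\log2>(L+m)\frac{mv^2}{2\sigma^2}. \tag{5}
$$
Put $\delta=K^{-L}/4$. Now choose a null MDP $G$ whose rate $\rho\le\beta$ is so close to $\beta$ that
$$
\rho+\frac\delta m(c+v-\rho)>\beta. \tag{6}
$$

We define null MDPs $T_k$ of depth $n_k=k(L+m)$. Let $T_0$ be a terminal state, and put $\Delta_k=n_k^{2/3}$. To build $T_k$, take a full tree of depth $L$ with root $z_0$, and attach a separate copy of $T_{k-1}$ at each leaf. Then add states $z_1,\dots,z_m$, with $z_m$ as the root. Each $z_l$ has two actions:

- *Continue* has reward zero and leads to $z_{l-1}$.
- *Exit* has reward $-4(m-l)\Delta_k$ and leads to a separate copy of $G[n_k-m+l-1]$.

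*Step 3: a floor under every critic.* Write $\Delta=\Delta_k$ and $\theta_l=\rho n_k-4(m-l)\Delta$. Let $\mathcal E_k$ be the event that, for every $l\le m$:

- the error vector of the continue action at $z_l$ has all coordinates in $[-\Delta,\Delta]$;
- all coordinates of $Q(z_l,\text{exit})$ are within $\Delta$ of $\theta_l$.

By (4), $\mathbb P(\mathcal E_k)\to1$. We claim that on $\mathcal E_k$,
$$
e(T_k)=V(z_m)\ge(\rho n_k-5m\Delta)\mathbf 1. \tag{7}
$$

For a shared target, the coordinates of $Q(z_m,\text{continue})$ differ by at most $2\Delta$. If they all lie below all coordinates of the exit, then unanimity and the range condition give $V(z_m)\ge(\theta_m-\Delta)\mathbf 1$. Otherwise every entry of the table is at least $\theta_m-3\Delta$, and so is the output. Either case gives (7).

For the ring, say that critic $i$ *exits* at $z_l$ if critic $i-1$ prefers the exit there. If this happens with $l<m$, then
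$$
Q_i(z_{l+1},\text{continue})\le\theta_l+2\Delta<\theta_{l+1}-\Delta\le Q_i(z_{l+1},\text{exit}),
$$
so critic $i+1$ exits at $z_{l+1}$. Thus, if any critic exits at $z_1$, every critic exits at least once among $z_1,\dots,z_m$. If none exits at $z_1$, all critics prefer to continue there, and $V(z_1)\ge(\theta_1-\Delta)\mathbf 1$.

In both cases, each critic has value at least $\theta_1-\Delta$ at some $z_l$. At each later backup, it either loses at most $\Delta$ or exits with value at least $\theta_1-\Delta$. Its root value is therefore at least $\theta_1-m\Delta$, which gives (7).

*Step 4: errors above the floor.* We claim that
$$
\mathbb P\big(\max_i e_i(T_k)>(c+v)n_k\big)\ge\delta\quad\text{for infinitely many }k. \tag{8}
$$
Suppose not, and set $t_j=((c+v)j+B)\mathbf 1$. The MDP $T_k$ has $K^{Lk}$ paths that never exit. Each crosses $k$ blocks, where block $h$ consists of the top $L+m$ layers of a copy of $T_h$. Call block $h$ *quiet* for the path if every action leaving the path in that block has $Q<t_j$, where $j$ is its layer.

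For large $h$, consider three events.

1. The $K^L-1$ copies of $T_{h-1}$ off the path all have root values at most $(c+v)n_{h-1}\mathbf 1$. This fails with probability at most $K^L\delta=1/4$.
2. All off-path error coordinates in the block's tree of depth $L$ are at most $A$. For a large constant $A>0$, this fails with probability at most $1/8$.
3. The $m$ exits lie below their thresholds. By (4) and $\rho<c+v$, this fails with probability $o(1)$ as $h\to\infty$.

Take $B>LA+L|c+v|$. By the range condition, these three events imply that the block is quiet. So every sufficiently high block is quiet with probability at least $1/2$. Increasing $B$ gives the same bound for the finitely many remaining blocks.

For a fixed path, the events that its blocks are quiet are independent of each other and of the path's own errors and seeds. Define clear paths as in Lemma 2. As shown there, at most one path is clear. Lemma 1, with the vector $v\mathbf 1$, now gives
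$$
1\ \ge\ K^{Lk}\,2^{-k}\exp\Big(-k(L+m)\frac{mv^2}{2\sigma^2}-o(k)\Big).
$$
This contradicts (5), and proves (8).

*Step 5: taking expectations.* By the range condition, $\|e(T_k)\|_\infty$ is at most the largest sum of $|r|+\|\xi\|_\infty$ along a path. The rewards contribute $O(n_k)$, because $G$ is fixed and a path takes at most one of the added exits.

Let $Z$ be the largest sum of $\|\xi\|_\infty$ along a path. Then
$$
\mathbb E\exp(Z)\le\big(K\,\mathbb E\exp\|\xi\|_\infty\big)^{n_k}.
$$
Hence $\mathbb P(Z>Cn_k+t)\le\exp(-t)$ for a constant $C$, and $\mathbb E|e(T_k)|^2=O(n_k^2)$. By Cauchy–Schwarz, the complement of $\mathcal E_k$ contributes $o(n_k)$ to the expected error.

On $\mathcal E_k$, all coordinates satisfy (7). If the event in (8) also occurs, one coordinate exceeds that floor by at least $(c+v-\rho)n_k$. Averaging over critics gives
$$
\limsup_k\ \operatorname{rate}(T_k)\ \ge\ \rho+\frac\delta m(c+v-\rho).
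$$
By (6), this exceeds $\beta$. Since every $T_k$ is null, we have a contradiction. ∎

### A.5 Proof of Proposition 1

Under the assumptions, every $w>0$ is the mean of an exponential tilt of the error distribution. The function $I$ is continuous and increases from $0$ to $\infty$ on $[0,\infty)$.

For the upper bound, the pathwise comparison of the twin and pooled rules is unchanged. Jensen's inequality and a sum over paths give
$$
\mathbb E\max_\pi\bar S(\pi)\le H\inf_{\theta>0}\frac{\log K+2\Lambda(\theta)}{2\theta}=v_\star H .
$$

For the lower bound, we modify Lemma 1 with the vector $v\mathbf 1$. Let $\mathbb P'$ condition both coordinates of $\xi_1$ to exceed $B'$, and tilt all later error coordinates to mean $w>v$. For the twin and pooled rules, $g$ is the identity or the averaging matrix. So $U_j/j\to w\mathbf 1$, and the contribution of $\xi_1$ to every $U_j$ is at least $B'\mathbf 1$. For large $B'$, the path stays above all thresholds with probability at least $3/4$.

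The log-likelihood ratio has mean $2nI(w)+O(1)$ and variance $O(n)$. Thus Lemma 1 holds with exponent $2I(v)$. The proof of Theorem 4(a) now applies with $2I(v)$ in place of $mv^2/(2\sigma^2)$. Its other steps use only independence, symmetry between critics, absence of ties, and finite exponential moments. ∎

### A.6 Proofs of the Corollaries

*Corollary 1.* By induction over layers, the values of critic $j$ depend only on the errors of critics $j,\kappa(j),\kappa^2(j),\dots$. The path $\pi_i$ evaluated by critic $i$ is determined by the values of critic $\kappa(i)$. If $i$ is not on a cycle, $\pi_i$ is therefore independent of the errors of critic $i$. Its root value is $R(\pi_i)+S_i(\pi_i)$, with $S_i(\pi_i)\sim\mathcal N(0,H\sigma^2)$ and $R(\pi_i)\le V^*$. This proves (a).

The critics on a cycle of length $d$ form a ring that does not depend on the other critics. Theorem 4(a) with $m=d$ proves (b). ∎

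*Corollary 2.* Give the root two actions. The first has reward zero and leads to a corridor. The second has reward $-(v_\star-2\varepsilon)H$ and leads to the MDP $M_{H-1}$ of Theorem 4(a). After division by $H$, every critic's estimate of the first action tends to $c$ in probability. Its estimate of the second tends to $\rho-v_\star+2\varepsilon\ge c+\varepsilon$.

By Corollary 1(a), an off-cycle critic estimates the first action as $O_{\mathbb P}(\sqrt H)$. It estimates the second as at most $-(v_\star-2\varepsilon)H+O_{\mathbb P}(\sqrt H)$. ∎
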